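\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\rk}{rk}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rev}{\mathrm{rev}}

\begin{document}
\title{On the Reduction of Zero-Error Network Coding to Index Coding on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Index Coding problem on undirected graphs captures the zero-error solvability of arbitrary acyclic networks, for non-linear as well as linear codes. In this form of the problem all messages have the same size, each is requested by exactly one client, and side information is symmetric. The reduction of El Rouayheb, Sprintson and Georghiades, and its extension to non-linear codes by Effros, El Rouayheb and Langberg, use repeated demands and one-way side information.

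Given a network, we construct in polynomial time a 3-colorable graph $G$ with the following property. Over every finite alphabet, the network is solvable if and only if $G$ has an index code whose length is the independence number $\alpha(G)$. The same graph works for linear codes over every finite field and block length. Three colors cannot be replaced by two. We also reduce the question of whether a general index coding instance has broadcast rate at most a given rational number to the question of whether a 3-colorable graph $G$ has broadcast rate $\alpha(G)$.
\end{abstract}

\section{Introduction}

In network coding \cite{ACLY}, the nodes of a network may send arbitrary functions of what they receive. The basic question is whether these functions can be chosen so that every demand is met. The answer depends on the alphabet, and it can depend on whether non-linear functions are allowed \cite{DFZ}.

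The Index Coding problem \cite{BK,BBJK} has a single encoder. A server broadcasts to clients, each of which wants one message and already holds some others. A much studied special case is described by an undirected graph $G$. Every vertex is a client that wants its own message and holds the messages of its neighbors. Any index code then needs at least $\alpha(G)$ transmissions, where $\alpha(G)$ is the independence number.

For example, on the path with vertices $1,2,3,4$, the transmissions $x_1+x_2$ and $x_3+x_4$ meet this bound. By K\H{o}nig's theorem, the vertices of any bipartite graph can be covered by $\alpha(G)$ edges and single vertices, so the bound is met in the same way over every alphabet. On the five-cycle it is never met, since the optimal rate is $5/2$ \cite{BKL}.

El Rouayheb, Sprintson and Georghiades \cite{ESG} associated with each network an index coding instance that meets a lower bound of this kind with a linear code exactly when the network is linearly solvable. Effros, El Rouayheb and Langberg \cite{EEL} extended the equivalence to non-linear codes, with any prescribed error probability. In both constructions several clients request the same message. Maleki, Cadambe and Jafar \cite{MCJ} removed repeated demands from index coding instances while preserving linear rates. For non-linear codes, the conversion to multiple unicasts in \cite{DZ} and the guessing games of Riis \cite{Riis,GR} express solvability in terms of a \emph{directed} graph. See \cite{AK} for a survey of these connections.

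For undirected graphs, finding an optimal scalar linear code is NP-hard \cite{Peeters}, and neither fractional clique covers nor Shannon's inequalities determine the optimal rate \cite{Baber}. These results do not provide a reduction from general networks, and there is a specific obstacle to one. An undirected graph is its own reverse, so a gadget that simulates a network tends to simulate the reversed network too. For linear codes this is harmless, because a solution can be transposed. For non-linear codes, a network can be solvable while its reverse is not \cite{DZ,RiisRev}.

\subsection*{Contributions}

Our main result, Theorem~\ref{th:main}, reduces zero-error network coding to index coding on 3-colorable undirected graphs. It preserves the alphabet and holds for both linear and arbitrary codes. It therefore strengthens the main theorem of \cite{ESG} and the zero-error case of \cite{EEL}. Since bipartite graphs always meet the bound, the number of colors is optimal.

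The proof has two main steps. First, we attach a graph to any two-hop network and determine exactly what it simulates. The graph meets the bound over an alphabet of size $q$ if and only if $q=q_1q_2$, where the network is solvable over $q_1$ letters and its reverse is solvable over $q_2$ letters. Second, we rewrite the given network so that every solution of the reverse gives rise to a code over abelian groups. The characters of these groups then solve the original network.

As applications, we transfer the insufficiency of linear codes and the undecidability of solvability to 3-colorable graphs. We also prove a version of the reduction for the asymptotic broadcast rate of index coding instances (Theorem~\ref{th:rate}).

\section{Model}

Throughout, $\Sigma$ is an alphabet of size $q$, equipped with some abelian group operation $+$. All codes have zero error. Block codes are included by enlarging $\Sigma$. A code is \emph{$(n,\mathbb F)$-linear} if $\Sigma=\mathbb F^n$ for a finite field $\mathbb F$ and all its maps are $\mathbb F$-linear. If some linear maps determine another one, they do so through a linear function, so the linearity of decoders never needs to be checked. In intermediate steps we allow $q=1$ and $n=0$, where every problem is trivially solvable.

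\subsection{Network Coding}

We use the model of \cite{ESG}. A network $\N$ is an acyclic directed graph with a set $E$ of $m$ edges. The input edges $e_1,\dots,e_k$ carry messages $x_1,\dots,x_k\in\Sigma$, where $k\ge1$. Every other edge $e$ carries a symbol of $\Sigma$ computed from the symbols on the set $\mathcal P(e)$ of edges entering its tail. Each output edge, that is, each edge with no successor, demands a message. After a subdivision we may assume that no input edge is an output edge. The network is \emph{solvable} over $\Sigma$ if the functions can be chosen so that each output edge always carries the message it demands.

A \emph{two-hop network} $D$ consists of a set $U$ of sessions, a set $W$ of relays, and sets $\In(w),\Out(w)\subseteq U$ for each $w\in W$. Session $u$ has a message $x_u\in\Sigma$ and a terminal. Relay $w$ computes a symbol of $\Sigma$ from the messages in $\In(w)$. Terminal $u$ must recover $x_u$ from the relays $w$ with $u\in\Out(w)$. The \emph{reverse} $D^{\rev}$ is obtained by exchanging $\In$ and $\Out$.

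\subsection{Index Coding}

An instance $\mathcal I=(V,\Delta)$ has a set $V$ of messages and a nonempty family $\Delta$ of clients. Client $d$ holds the messages in $P_d\subseteq V$ and wants the message $t_d\notin P_d$. An \emph{index code of length $\ell$} is a function on $\Sigma^V$ with at most $q^\ell$ values from which each client, using what it holds, can recover what it wants. The \emph{broadcast rate} $\beta(\mathcal I)$ is the infimum of all such real $\ell$ over all $q\ge2$.

A simple undirected graph $G$ defines the instance with one client for each vertex $v$, which wants $v$ and holds the neighbors of $v$. We call $G$ \emph{tight} over $\Sigma$ if it has an index code of length $\alpha(G)$.

As in \cite{Riis,AHLSW,Maz}, we study a code through the message vectors that share a broadcast. A set $C\subseteq\Sigma^V$ is \emph{consistent} if, for each $d$, words of $C$ that agree on $P_d$ also agree at $t_d$. A \emph{system} $\Phi=(V,\Delta,k)$ is an instance together with a positive integer $k$, its \emph{rank}. In a system we refer to messages as \emph{variables} and to clients as \emph{rules} $P_d\to t_d$. A \emph{solution} of $\Phi$ is a consistent set of at least $q^k$ words. It is linear if it is a subspace.

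Every fiber of an index code is consistent. Thus a code of length $|V|-k$ gives a solution of $\Phi$: take a largest fiber, or the kernel if the code is linear.

\subsection{Entropy}

A set function $h$ is \emph{almost entropic} if it is a limit of entropy functions of finite random variables. These functions satisfy Shannon's inequalities and form a convex cone \cite{ZY}. In particular, they are closed under scaling and conditioning. We use the usual notation $h(A|B)$ and $I(A;B|C)$, and say that $B$ \emph{determines} $A$ if $h(A|B)=0$. Independence means additivity of $h$.

An \emph{entropy solution} of a system is an almost entropic $h$ with $h(v)\le1$ for all $v$, $h(t_d|P_d)=0$ for all $d$, and $h(V)\ge k$. An \emph{entropy solution} of a two-hop network is an almost entropic $h$ on its messages and relays such that:
\begin{itemize}
\item the messages are independent and $h(x_u)\ge1$;
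\item each relay $w$ has $h(w)\le1$ and is determined by the messages in $\In(w)$;
\item each $x_u$ is determined by the relays $w$ with $u\in\Out(w)$.
\end{itemize}
In both cases a solution with $q\ge2$ gives an entropy solution, by using the uniform distribution and logarithms to base $q$.

\section{Main Result}

We pass from a network to a system, then to a two-hop network, and finally to a graph.

\begin{definition}\label{def:system}
The \emph{dependencies} of $\N$ are the pairs $(\mathcal P(e),e)$ for non-input edges $e$, and the pairs $(\{e\},e_i)$ for output edges $e$ that demand $x_i$. The system $\Phi_\N$ has variables $a_e,b_e$ for $e\in E$ and rank $m+k$. Each dependency $(P,t)$ gives two rules:
\begin{align*}
\{a_e,b_e:e\in P\}\cup\{a_t\}&\to b_t,\\
\{a_e,b_e:e\in P\}\cup\{b_t\}&\to a_t.
\end{align*}

The \emph{triple} $T\Phi$ of a system $\Phi$ has the same rank as $\Phi$. It consists of three copies of $\Phi$, called layers $0,1,2$, together with the rules $v^i\to v^j$ for all variables $v$ and all $i\ne j$. Here $v^i$ is the copy of $v$ in layer $i$.
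\end{definition}

\begin{definition}\label{def:twohop}
For $\Phi=(V,\Delta,k)$, the two-hop network $D(\Phi)$ has messages $x=(x_1,\dots,x_k)$ and $s=(s_d)_{d\in\Delta}$. We name sessions by their messages. For each $v\in V$ there is a relay $z_v$ with
\begin{align*}
\In(z_v)&=\{x_1,\dots,x_k\}\cup\{s_d:v=t_d\},\\
\Out(z_v)&=\{x_1,\dots,x_k\}\cup\{s_d:v\in P_d\cup\{t_d\}\}.
\end{align*}
For each $d$ and each session $u\neq s_d$ there is also a private relay with $\In=\{s_d\}$ and $\Out=\{u\}$.
\end{definition}

\begin{definition}\label{def:graph}
Let $D$ be a two-hop network with $|U|\ge2$ and $W\ne\emptyset$. Introduce a set $R=\{r_u:u\in U\}$ of \emph{return relays}. For each $(w,r)\in W\times R$ introduce a \emph{block} of six new indices, called \emph{dummies}. Let $\Pi$ consist of $U$ and all the dummies.

The vertices of $G(D)$ are the elements of $W\cup R$ and three vertices $x_p,y_p,c_p$ for each $p\in\Pi$. The edges are as follows:
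\begin{enumerate}
\item $c_p$ is joined to $x_p$ and $y_p$, for $p\in\Pi$;
\item $r_u$ is joined to $x_u$ and $y_u$, for $u\in U$;
\item $w\in W$ is joined to $x_u$ for $u\in\In(w)$, and to $y_u$ for $u\in\Out(w)$;
\item $w$ and $r$ are joined to $x_p$ and $y_p$, for $p$ in the block $(w,r)$;
\item $x_p$ is joined to $y_{p'}$ whenever $p\ne p'$ and at least one of $p,p'$ is a dummy.
\end{enumerate}
\end{definition}

Put $X=(x_p)_{p\in\Pi}$, $Y=(y_p)_{p\in\Pi}$ and $J=W\cup R\cup\{c_p:p\in\Pi\}$. These are independent sets, so $G(D)$ is 3-colorable.

Moreover, $\alpha(G(D))=|J|$. Indeed, an independent set containing $x_p$ and $y_p$ for a dummy $p$ contains no other vertex of $X\cup Y$ and misses three vertices of $J$. Any other independent set has at most one vertex in each dummy path $x_pc_py_p$ and at most two in each cycle $x_uc_uy_ur_u$, and its remaining vertices lie in $W$.

\begin{theorem}\label{th:main}
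Let $\N$ be an acyclic network with $m$ edges and let $G_\N=G(D(TT\Phi_\N))$. This is a simple undirected 3-colorable graph with $O(m^3)$ vertices. It can be constructed, together with a maximum independent set, in polynomial time. Furthermore:
\begin{enumerate}
\item[(a)] For every finite alphabet $\Sigma$, the network $\N$ is solvable over $\Sigma$ iff $G_\N$ has an index code of length $\alpha(G_\N)$ over $\Sigma$.
\item[(b)] For every $n$ and every finite field $\mathbb F$, the network $\N$ has an $(n,\mathbb F)$-linear solution iff $G_\N$ has an $(n,\mathbb F)$-linear index code of length $\alpha(G_\N)$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{From Networks to Two-Hop Networks}

The first step uses two devices from \cite{ESG,EEL}: adding an independent message to each symbol, and fixing part of a code to a constant.

\begin{lemma}\label{lem:forward}
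Over any alphabet, $\N$ is solvable iff $\Phi_\N$ is. For any system $\Phi$, the solvability of $\Phi$, of $T\Phi$ and of $D(\Phi)$ are equivalent. The same statements hold for $(n,\mathbb F)$-linear solutions. Finally, if $D(\Phi)$ has an entropy solution, then so does $\Phi$.
\end{lemma}

\begin{IEEEproof}
If $C\subseteq\Sigma^E$ is the set of edge vectors of a network solution, then $\{(a,b):b-a\in C\}$ solves $\Phi_\N$. Conversely, in a solution of $\Phi_\N$ some value of $a$ occurs in at least $q^k$ words; in the linear case take $a=0$. On these words, $b_t$ is a function of $b_P$ for each dependency $(P,t)$. By acyclicity the input coordinates determine $b$, so they take all $q^k$ values. Use these functions on the edges of $\N$. On each output edge, compose with the function that recovers the demanded message.

Repeating each word three times turns a solution of $\Phi$ into one of $T\Phi$. Conversely, projection to layer $0$ is injective on a solution of $T\Phi$.

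Given a solution $C$ of $\Phi$, choose an injection $f:\Sigma^k\to C$, linear if $C$ is. In $D(\Phi)$, let the private relays forward their messages, and put
\begin{equation}\label{eq:relay}
z_v=f_v(x)+\sum_{d:\,t_d=v}s_d.
\end{equation}
Terminal $x_i$ knows $s$ and so recovers $f(x)$ and $x$. Terminal $s_d$ knows the vector $s_{-d}$ of all other entries of $s$. It recovers $f_v(x)$ for $v\in P_d$, then $f_{t_d}(x)$, and then $s_d$.

Conversely, let $h$ be an entropy solution of $D(\Phi)$, and let $d$ be the rule $P\to t$. The message $s_d$ is independent of $(z_P,s_{-d})$ and is determined by $(z_t,z_P,s_{-d})$. Hence
\[
h(z_t|z_P,s)=h(z_t|z_P,s_{-d})-h(s_d)\le0.
\]
Also $(z,s)$ determines $x$, so $h(z|s)\ge k$. Thus $h(\cdot|s)$, restricted to $z$, is an entropy solution of $\Phi$. If $h$ comes from a code, the same facts show that $\{z(x,0):x\in\Sigma^k\}$ is a consistent set of $q^k$ words. It is a subspace if the code is linear.
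\end{IEEEproof}

\subsection{The Reverse Network}

A \emph{basis} of a system of rank $k$ is a set of $k$ variables from which all the others can be derived by applying rules in succession. Every variable of $\Phi_\N$ lies in a basis: take all the $a_e$ together with $b_{e_1},\dots,b_{e_k}$, or exchange the roles of $a$ and $b$. A basis of $\Phi$, placed in any layer, is a basis of $T\Phi$.

The next lemma explains why we triple twice. Reversal turns the copying of a symbol into a binary operation. The outer triple produces this operation. The inner one forces it to be an abelian group law, by a variant of the Eckmann--Hilton argument \cite{EH}.

\begin{lemma}\label{lem:reverse}
Let $\Psi$ be a system in which every variable lies in a basis. If $D(TT\Psi)^{\rev}$ is solvable over $\Sigma$, then so is $\Psi$.
\end{lemma}

\begin{IEEEproof}
For any system $(V,\Delta,k)$, call a map $g:\Sigma^\Delta\to\Sigma^V$ \emph{admissible} if
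\begin{itemize}
\item $g_v$ depends only on the $s_d$ with $v\in P_d\cup\{t_d\}$, and
\item $g_{t_d}$ is a bijective function of $s_d$ whenever $s_{-d}$ is fixed.
\end{itemize}
The image of an admissible map realizes every assignment to the variables outside a basis. To see this, let those variables be derived in the order $v_1,v_2,\dots$ by rules $d_1,d_2,\dots$. The symbol $s_{d_j}$ controls $g_{v_j}$ and does not affect $g_{v_i}$ for $i>j$. So we can choose these symbols in decreasing order of $j$.

From now on let $\Phi=T\Psi=(V,\Delta,k)$. By Lemma~\ref{lem:forward} it suffices to solve $\Phi$.

\emph{Step 1: an admissible map with a small image.}
Consider a solution of $D(T\Phi)^{\rev}$. Terminal $s_d$ sees only $z_{t_d}$ and functions of the other messages. So for each fixed $x$, the map $s\mapsto z(x,s)$ is admissible for $T\Phi$. The terminals $x_i$ see only $z$, so the images of these $q^k$ maps are disjoint. One of the maps, say $g$, therefore has an image $K^*$ with $|K^*|\le q^{3|V|-k}$.

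It follows that deleting the coordinates of any basis maps $K^*$ bijectively onto $\Sigma^{3|V|-k}$. Since every variable lies in a basis,
\begin{equation}\label{eq:distance}
\text{no two words of $K^*$ differ in exactly one place.}
\end{equation}
Let $K=\{c\in\Sigma^V:(c,0,0)\in K^*\}$, where the three entries are the layers. Using a basis in layer $0$, we get $|K|=q^{|V|-k}$.

\emph{Step 2: a binary operation.}
For $i=1,2$, let $s^i$ be the arguments of $g$ that belong to the rules of $\Phi$ in layer $i$. Let $\rho_v^i$ be the argument that belongs to $v^0\to v^i$. Set all other arguments to zero. Then $g_{v^i}$ depends only on $s^i$ and $\rho^i_v$, and
\[
g_{v^0}=F_v(\rho_v^1,\rho_v^2)
\]
for some function $F_v$. A change in $\rho_v^i$ changes $g_{v^i}$, and the only other coordinate it can change is $g_{v^0}$. By \eqref{eq:distance}, $F_v$ is bijective in each argument.

The equation $g_{v^i}=0$ has a unique solution $\rho_v^i=f^i_v(s^i)$. The map $f^i$ is admissible for $\Phi$. The first condition is inherited from $g$. For the second, suppose that two values of $s_d^i$ give the same $\rho^i_v$, where $v=t_d$. Then $g_{v^i}$ vanishes at both, contrary to its bijectivity in $s^i_d$. Thus the image $K_i$ of $f^i$ has at least $q^{|V|-k}$ words. Applying $F=(F_v)$ coordinatewise, we have $F(K_1,K_2)\subseteq K$.

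Fix words $e^i\in K_i$. By counting, $F(K_1,e^2)=F(e^1,K_2)=K$. For each $v$, define an operation on $\Sigma$ by
\[
F_v(\rho,e_v^2)\circ F_v(e_v^1,\rho')=F_v(\rho,\rho'),
\]
and call the resulting structure $\Gamma_v$. The operation is bijective in each argument and has the two-sided identity $o_v=F_v(e_v^1,e_v^2)$. The set $K$ is closed under the coordinatewise operation.

Start from an $s^1$ with $f^1(s^1)=e^1$ and vary $s_d^1$ in $F(f^1(s^1),e^2)$. This shows:
\begin{itemize}
\item[$(*)$] For each rule $d$ and each $a\in\Gamma_{t_d}$, some word of $K$ equals $a$ at $t_d$ and equals the identity outside $P_d\cup\{t_d\}$.
\end{itemize}

\emph{Step 3: each $\Gamma_v$ is an abelian group.}
Since $\Phi$ is itself a triple, it has rules $v'\to v$ and $v''\to v$ with $v'\ne v''$. Let $a,b,c\in\Gamma_v$. By $(*)$ there are words $\mathbf a,\mathbf b,\mathbf c\in K$ with these values at $v$, where $\mathbf a,\mathbf b$ are supported on $\{v,v'\}$ and $\mathbf c$ is supported on $\{v,v''\}$.

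The words $\mathbf a\circ\mathbf c$ and $\mathbf c\circ\mathbf a$ agree outside $v$. So do $(\mathbf a\circ\mathbf b)\circ\mathbf c$ and $\mathbf a\circ(\mathbf b\circ\mathbf c)$. By \eqref{eq:distance}, both pairs also agree at $v$. Hence $\Gamma_v$ is an abelian group of order $q$, and $K$ is a subgroup of $\prod_v\Gamma_v$ of index $q^k$.

\emph{Step 4: characters.}
Exactly $q^k$ characters $\chi=(\chi_v)_{v\in V}$ of $\prod_v\Gamma_v$ are trivial on $K$. If two of them agree on $P_d$, their quotient is trivial on $P_d$. Evaluating it on the words in $(*)$ shows that it is also trivial at $t_d$. Each $\Gamma_v$ has $q$ characters, which we label by $\Sigma$. The characters trivial on $K$ then form a solution of $\Phi$.
\end{IEEEproof}

\subsection{From Two-Hop Networks to Graphs}

Regard $G(D)$ as a system of rank $2|\Pi|$, which is its number of vertices minus $\alpha(G(D))$. We identify a vertex with its symbol. Write $X_{-p}$ for $X$ without $x_p$, and $X^\circ$ for the dummy entries of $X$, and similarly for $Y$. Exchanging $X$ and $Y$ turns $G(D)$ into $G(D^{\rev})$, so each argument below has a mirror image.

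The dummies force all relays to divide their capacity between the two directions according to one common parameter $\theta$.

\begin{lemma}\label{lem:split}
In any entropy solution of $G(D)$, the entries of $X$ and $Y$ are independent and have entropy $1$. Moreover, there is a $\theta\in[0,1]$ such that the following hold for all $w\in W$, $r\in R$ and $u\in U$.
\begin{enumerate}
\item[(i)] For $p$ in the block $(w,r)$, we have $I(X_{-p};w,r|Y)=0$, and $(w,r,X_{-p})$ determines $x_p$. Also $I(w;r|Y)=0$.
\item[(ii)] $h(w)=1$, $I(X;Y|w)=0$, $h(w|Y)=h(r|X)=\theta$, and $h(w|X)=h(r|Y)=1-\theta$.
\item[(iii)] $x_u$ is determined by $Y$, $X^\circ$, $r_u$ and the relays $w\in W$ with $u\in\Out(w)$.
\end{enumerate}
The mirror images of (i) and (iii) hold as well.
\end{lemma}

\begin{IEEEproof}
The $2|\Pi|$ entries of $(X,Y)$ determine all the vertices, which gives the first assertion.

\emph{Step 1: a single block.}
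Fix a block $(w,r)$ and put $Z=(w,r)$. For $p$ in the block let
\[
\sigma_p=I(x_p;Z|Y),\qquad \tau_p=I(y_p;Z|X).
\]
The neighbors of $y_p$ are $(c_p,Z,X_{-p})$, so
\[
1=I(y_p;c_p,Z|X)\le\tau_p+h(c_p|x_p).
\]
Thus $h(x_p,c_p)\ge2-\tau_p$. The neighbors of $x_p$ are $(c_p,Z,Y_{-p})$, so $h(x_p,c_p|Z,Y_{-p})\le1$. The pair $(x_p,c_p)$ is determined by $(x_p,y_p)$, which is independent of $Y_{-p}$. Therefore
\begin{align*}
1-\tau_p&\le I(x_p,c_p;Z|Y_{-p})\le I(x_p,y_p;Z|Y_{-p})\\
&=I(y_p;Z|Y_{-p})+\sigma_p.
\end{align*}
Together with the mirror image, this gives
\begin{equation}\label{eq:last}
\min\{I(x_p;Z|X_{-p}),\,I(y_p;Z|Y_{-p})\}\ge1-\sigma_p-\tau_p.
\end{equation}
Since $X$ and $Y$ are independent and determine $Z$,
\begin{equation}\label{eq:budget}
2\ge h(Z)=I(X;Z)+I(Y;Z)+I(X;Y|Z).
\end{equation}
Define
\[
\epsilon_p=I(X_{-p};Z)+I(Y_{-p};Z)+I(X;Y|Z).
\]
The chain rule, \eqref{eq:last} and \eqref{eq:budget} give $\epsilon_p\le2(\sigma_p+\tau_p)$. On the other hand, sum over the five other indices $p'$ of the block. By independence,
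\begin{equation}\label{eq:others}
\begin{split}
\sum_{p'\ne p}\sigma_{p'}&\le I(X_{-p};Z|Y)\\
&\le I(X_{-p};Z)+I(X_{-p};Y|Z)\le\epsilon_p.
\end{split}
\end{equation}
The same bound holds for $\tau$. Hence
\[
\sum_{p'\ne p}(\sigma_{p'}+\tau_{p'})\le4(\sigma_p+\tau_p).
\]
Summing over the six indices $p$ yields $5S\le4S$, where $S=\sum_p(\sigma_p+\tau_p)$. So all $\sigma_p,\tau_p,\epsilon_p$ vanish.

Now \eqref{eq:others} and \eqref{eq:last} prove the first two claims of (i) and their mirror images. From \eqref{eq:last} and \eqref{eq:budget} we also obtain
\begin{equation}\label{eq:Z}
h(Z)=2,\qquad h(Z|X)=h(Z|Y)=1.
\end{equation}

\emph{Step 2: independence of the relays.}
Fix $u\in U$. We claim that $x_u$, $r_u$ and the elements of $W$ are mutually independent given $Y$. Step 1, applied to a block of $r_u$, shows that $r_u$ is independent of $x_u$ given $Y$. For $w\in W$, choose $r'\ne r_u$ and a dummy $p$ in the block $(w,r')$. Then $(X_{-p},Y)$ determines $x_u$, $r_u$ and all of $W\setminus\{w\}$, whereas $w$ is independent of $X_{-p}$ given $Y$. This proves the claim and completes (i). In the mirror image, $y_u$, $r_u$ and the elements of $W$ are mutually independent given $X$.

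By \eqref{eq:Z}, we have $h(w)=h(r)=1$ and
\[
h(w|Y)+h(r|Y)=h(w|X)+h(r|X)=1
\]
for all $(w,r)$. So $\theta=h(w|Y)$ and $\theta'=h(w|X)$ do not depend on $w$. The identity in \eqref{eq:budget}, applied to $w$ and to $r$ in place of $Z$, gives
\[
I(X;Y|w)=\theta+\theta'-1,\qquad I(X;Y|r)=1-\theta-\theta'.
\]
Both are nonnegative, so both vanish. This proves (ii).

\emph{Step 3: the sessions.}
Let $Z_u$ be the relays in $W\cup R$ adjacent to $y_u$. By Step 2, $y_u$ is independent of $(X,Z_u)$. It is determined by $(c_u,Z_u,X^\circ)$, so
\[
h(c_u|y_u,Z_u,X^\circ)=h(c_u|Z_u,X^\circ)-1\le0.
\]
Let $Z'_u$ be the relays adjacent to $x_u$. Then $x_u$ is independent of $(Y,Z_u')$ and is determined by $(c_u,Y,Z'_u)$. Hence $h(c_u|y_u)\ge h(c_u|Y,Z'_u)\ge1$, and so $h(c_u,y_u)=2=h(c_u,x_u,y_u)$. Thus $(y_u,Z_u,X^\circ)$ determines $c_u$, and then $x_u$. This proves (iii).
\end{IEEEproof}

\begin{proposition}\label{prop:graph}
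The graph $G(D)$ is tight over an alphabet of size $q$ iff there are positive integers $q_1,q_2$ with $q=q_1q_2$ such that $D$ is solvable over $q_1$ letters and $D^{\rev}$ is solvable over $q_2$ letters. The same holds for linear codes over $\mathbb F$, with block lengths $n=n_1+n_2$.
\end{proposition}

\begin{IEEEproof}
Suppose that $D$ has a solution with relay functions $f_w$. For arbitrary $X,Y$, define the symbols on $J$ by
\begin{equation}\label{eq:assign}
\begin{gathered}
c_p=x_p+y_p,\qquad r_u=y_u+\sum_p y_p,\\
w=f_w(x_{\In(w)})+\sum_p x_p,
\end{gathered}
\end{equation}
where each sum runs over the dummies in the blocks of that relay.

Every vertex can recover its symbol from those of its neighbors. This is clear on $J$. For a dummy $p$ in the block $(w,r)$, the vertex $y_p$ knows $X_{-p}$ and obtains $x_p$ from $w$, and the vertex $x_p$ obtains $y_p$ from $r$. For $u\in U$, the vertex $y_u$ cancels $X^\circ$ and obtains $x_u$ with the decoder of $D$, while $x_u$ cancels $Y^\circ$ and obtains $y_u$ from $r_u$. Each of these vertices then finds its own symbol from its neighbor $c_p$.

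For $j\in J$, let $\phi_j(X,Y)$ be the expression in \eqref{eq:assign}, and let $m_j$ be the message of client $j$. The server broadcasts $m_j-\phi_j(X,Y)$ for all $j\in J$. Client $j$ can compute $\phi_j$ and so recovers $m_j$. Any other client recovers $\phi_j$ for each of its neighbors $j\in J$ and decodes as above. This is an index code of length $|J|$. A solution of $D^{\rev}$ gives such a code by symmetry, and the product of the two codes works over $q_1q_2$ letters. Linearity is preserved.

Conversely, suppose that $G(D)$ is tight, with $q\ge2$. A largest fiber of the code is a solution of the system $G(D)$. On it, $(X,Y)$ takes every value exactly once, and each vertex of $J$ is a function of its neighbors. Apply Lemma~\ref{lem:split} to a uniform word of this fiber.

Fix $Y=y$ and a block $(w,r)$. By (i), the distribution of $(w,r)$ does not change if we also fix $X_{-p}$, and $(w,r)$ is then an injective function of $x_p$. So $(w,r)$ is uniform on $q$ values. As $w$ and $r$ are conditionally independent, each is uniform on its conditional support. The sizes $\lambda_w(y),\lambda_r(y)$ of these supports satisfy $\lambda_w(y)\lambda_r(y)=q$. Likewise, given $X=x$, the two relays are uniform on supports whose sizes satisfy $\mu_w(x)\mu_r(x)=q$.

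Let $\omega$ be the value of $w$ at $X=Y=0$. Since $X$ and $Y$ are independent, and are also independent given $w$,
\[
\Pr(w=\omega)=\Pr(w=\omega|X=0)\Pr(w=\omega|Y=0).
\]
The left side is $1/q$, because $h(w)=1$. Hence $\mu_w(0)\lambda_w(0)=q$. These relations hold for all $(w,r)$, so there are integers with $q_1q_2=q$ such that
\[
\lambda_w(0)=\mu_r(0)=q_1,\qquad \mu_w(0)=\lambda_r(0)=q_2
\]
for all $w$ and $r$.

Now set $Y=0$ and $X^\circ=0$. Then $r_u$ is a function of $x_u$ alone, with at most $q_2$ values. Restrict $x_u$ to a set of $q_1$ letters on which $r_u$ is constant. Each $w\in W$ is a function of $x_{\In(w)}$ with at most $q_1$ values. By (iii), every terminal of $D$ can decode. This solves $D$ over $q_1$ letters. The mirror argument solves $D^{\rev}$ over $q_2$ letters.

If the index code is linear, use its kernel as the fiber. The supports at $X=0$ and at $Y=0$ are then subspaces, so $q_i=|\mathbb F|^{n_i}$. Restrict $x_u$ to an $n_1$-dimensional subspace of the kernel of $x_u\mapsto r_u$, and proceed in the same way for $y_u$. Both resulting solutions are linear.
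\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The system $TT\Phi_\N$ has $O(m)$ variables and rules. Thus $D=D(TT\Phi_\N)$ has $O(m)$ sessions and $O(m^2)$ relays, and $G_\N$ has $O(m^3)$ vertices. The set $J$ is a maximum independent set.

If $\N$ is solvable, then so is $D$, by Lemma~\ref{lem:forward}. Proposition~\ref{prop:graph} with $q_2=1$ shows that $G_\N$ is tight. The same applies to linear codes.

Conversely, suppose that $G_\N$ is tight, and take $q=q_1q_2$ from Proposition~\ref{prop:graph}. By Lemma~\ref{lem:forward}, $\N$ is solvable over $q_1$ letters. By Lemmas~\ref{lem:reverse} and~\ref{lem:forward}, it is solvable over $q_2$ letters. The product of these solutions proves (a).

For (b), write the $(n_2,\mathbb F)$-linear solution of $D^{\rev}$ as a block encoding matrix $A$ and a block decoding matrix $B$, with $BA$ the identity. Then $B^{\top}$ and $A^{\top}$ are encoding and decoding matrices for $D$. Taking the direct sum with the $(n_1,\mathbb F)$-linear solution of $D$ and applying Lemma~\ref{lem:forward} completes the proof.
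\end{IEEEproof}

\section{Applications}

\subsection{Linearity and Decidability}

Dougherty, Freiling and Zeger \cite{DFZ} constructed a network that is solvable over four letters but has no linear solution over any finite field at any block length. Theorem~\ref{th:main} gives the following.

\begin{corollary}
There is a 3-colorable undirected graph $G$ that has an index code of length $\alpha(G)$ over four letters, but has no $(n,\mathbb F)$-linear index code of that length for any $n\ge1$ and any finite field $\mathbb F$.
\end{corollary}

Li \cite{Li} proved that no algorithm decides whether a given network is solvable over some alphabet of size at least two. Theorem~\ref{th:main} transfers this result as well.

\begin{corollary}
No algorithm decides whether a given 3-colorable undirected graph $G$ has an index code of length $\alpha(G)$ over some alphabet of size at least two.
\end{corollary}

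\subsection{The Broadcast Rate}

The broadcast rate need not be attained by any code, and Lemma~\ref{lem:reverse} relies on exact counting. Lemma~\ref{lem:split}, however, holds for all entropy solutions. We use it with a fixed gadget that excludes the reverse direction altogether.

The first lemma is standard. It combines the covering argument of \cite{AHLSW,Maz} with the method of types, and we include a proof for completeness.

\begin{lemma}\label{lem:rate}
For a system $\Phi=(V,\Delta,k)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\beta(V,\Delta)\le|V|-k$;
\item[(b)] for every $\varepsilon>0$ and all large $q$, there is a consistent set of at least $q^{k-\varepsilon}$ words;
\item[(c)] $\Phi$ has an entropy solution.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
To prove (b) it suffices to find one $q\ge2$ for each $\varepsilon$, since Cartesian powers of a consistent set can be embedded in larger alphabets. So (a) implies (b), by taking largest fibers.

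Assume (b), and let $C$ be such a set. By a union bound, $\lfloor q^{|V|}|V|\ln q/|C|\rfloor+1$ random translates of $C$ cover $\Sigma^V$ with positive probability. Translates of $C$ are consistent. Broadcasting the index of a translate that contains the message vector proves (a). A limit of the normalized entropy functions of uniform words of these sets proves (c).

Assume (c). Choose random variables with rational probabilities whose entropies, in bits, are within $\eta$ of the entropy solution. For suitable large $L$, consider the sequences of $L$ samples with exactly this empirical distribution, viewed as words indexed by $V$. There are at least $2^{L(k-\eta)-o(L)}$ of them. Each coordinate takes at most $2^{L(1+\eta)}$ values. Given the coordinates in $P_d$, coordinate $t_d$ takes at most $2^{2L\eta}$ values.

For each rule in turn, and each value on $P_d$, keep only the words with one most frequent value at $t_d$. What remains is consistent and has at least $2^{L(k-\eta-2|\Delta|\eta)-o(L)}$ words. Letting $\eta\to0$ gives (b).
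\end{IEEEproof}

Building on work of Kaced \cite{Kaced}, Csirmaz \cite[Sec.~4]{Csirmaz} showed that there is a finite matroid $M$ whose rank function $\rk$ is almost entropic, while the rank function $\rk^*$ of its dual is not. Fix such an $M$, with ground set $V_0$ and rank $k_0$. Let $\Phi_M$ be the system of rank $k_0$ on $V_0$ with a rule $C\setminus\{t\}\to t$ for every circuit $C$ and every $t\in C$. The function $\rk$ is an entropy solution of $\Phi_M$.

\begin{lemma}\label{lem:matroid}
The network $D(\Phi_M)^{\rev}$ has no entropy solution.
\end{lemma}

\begin{IEEEproof}
Suppose that $h$ is one, and put $g(S)=h(z_S|x)$ for $S\subseteq V_0$. Then $g$ is almost entropic. Since $z$ determines $x$, we have $g(V_0)\le|V_0|-k_0$.

Let $A\subseteq V_0$ and let $B$ be a maximal independent subset of $A$. For $t\in A\setminus B$, let $d(t)$ be the rule with target $t$ given by the circuit contained in $B\cup\{t\}$. Condition on all messages other than the $s_{d(t)}$. This determines $z_{V_0\setminus A}$. Each $z_t$ with $t\in A\setminus B$ is now determined by $s_{d(t)}$ alone. It also determines $s_{d(t)}$, by the decoding condition and the independence of the messages. Hence
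\begin{equation}\label{eq:nullity}
g(A\setminus B\,|\,V_0\setminus A)\ge|A|-\rk(A).
\end{equation}

Taking $A=V_0$ shows that $g(S)=|S|$ whenever $S$ is disjoint from a basis of $M$. So $g\ge\rk^*$. Taking $A=V_0\setminus S$ in \eqref{eq:nullity} gives
\[
g(S)\le |V_0|-k_0-|A|+\rk(A)=\rk^*(S).
\]
Thus $\rk^*=g$ is almost entropic, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{th:rate}
Let $\mathcal I=(V,\Delta)$ be any index coding instance, and let $a\ge0$ and $b\ge1$ be integers with $a/b<|V|$. In time polynomial in $b$ and the size of $\mathcal I$, one can construct a 3-colorable undirected graph $G$ such that
\[
\beta(\mathcal I)\le a/b\quad\Longleftrightarrow\quad\beta(G)=\alpha(G).
\]
\end{theorem}

\begin{IEEEproof}
Splitting every message into $b$ messages, and every client accordingly, multiplies $\beta$ by $b$. So assume $b=1$, and let $\Phi=(V,\Delta,|V|-a)$. Let $D$ be the disjoint union of $D(\Phi)$ and $D(\Phi_M)$, and let $G=G(D)$.

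Suppose that $\beta(\mathcal I)\le a$, and fix $\varepsilon>0$. For large $q$, Lemma~\ref{lem:rate}(b) provides consistent sets for both $\Phi$ and $\Phi_M$. For each of them use \eqref{eq:relay}, with a map $f$ into the consistent set that is injective on at least a fraction $q^{-\varepsilon}$ of its domain. The resulting code for $D$ is correct on at least a fraction $q^{-2\varepsilon}$ of all message vectors. On these vectors, with $Y$ and $X^\circ$ arbitrary, \eqref{eq:assign} defines a consistent set for $G$ of size at least $q^{2|\Pi|-2\varepsilon}$. Lemma~\ref{lem:rate} gives $\beta(G)\le|J|=\alpha(G)$, and so equality holds.

Conversely, suppose that $\beta(G)=\alpha(G)$. By Lemma~\ref{lem:rate}, $G$ has an entropy solution $h$. Take $\theta$ from Lemma~\ref{lem:split}. Given $(Y,X^\circ)$, each $r_u$ is determined by $x_u$ and has entropy at most $1-\theta$. So given $(Y,X^\circ,R)$, the $x_u$ remain independent and each has entropy at least $\theta$. Under the same conditioning, each $w\in W$ has entropy at most $\theta$ and is determined by $x_{\In(w)}$. By Lemma~\ref{lem:split}(iii), $h(\cdot|Y,X^\circ,R)/\theta$ is an entropy solution of $D$ if $\theta>0$.

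In the mirror image, $D^{\rev}$ has an entropy solution if $\theta<1$. Lemma~\ref{lem:matroid} excludes this, so $\theta=1$. Thus $D(\Phi)$ has an entropy solution, and Lemmas~\ref{lem:forward} and~\ref{lem:rate} give $\beta(\mathcal I)\le a$.
\end{IEEEproof}

\section{Conclusion}

We have shown that every acyclic network can be replaced by a 3-colorable undirected graph that meets its independence bound over exactly the alphabets on which the network is solvable. The reduction holds for arbitrary codes and for linear codes of each block length. Repeated demands and one-way side information are therefore not needed for index coding to capture network solvability. A variant of the construction expresses every rational upper bound on the broadcast rate of a general index coding instance in the same undirected form.

Our results concern zero-error codes. Unlike \cite{EEL}, we do not preserve a prescribed positive error probability. Theorem~\ref{th:rate} starts from an index coding instance, and makes no claim about the capacity region of a network with separated sources.

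\end{document}
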